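# Square Roots Canonicalize All Features Exactly When the Symmetry Group Contains No Form of SL(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which symmetries can be imposed on an arbitrary model by an exact closed-form canonicalization. Minimal frame averaging does this for point clouds with a generalized QR decomposition, which uses only arithmetic, comparisons and square roots. We classify the real linear algebraic groups for which these operations canonicalize every input of every representation. They are exactly the groups whose Lie algebra contains none of $\mathfrak{su}(3)$, $\mathfrak{su}(2,1)$ and $\mathfrak{sl}(3,\mathbb R)$. The thresholds are therefore $d\le5$ for $\mathrm O(d)$, $d\le6$ for the Lorentz group $\mathrm O(1,d-1)$, and $d\le2$ for $\mathrm U(d)$. The result covers tensors of all orders, null vectors and arbitrary stabilizers. For the compact groups in this class, the minimal frame average has a closed form with one backbone call, even where no element of the frame can be expressed by radicals. We also determine which groups have a generalized QR decomposition.

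## 1. Introduction

Canonicalization and frame averaging make a model equivariant without restricting its architecture (Puny et al., 2022; Kaba et al., 2023). Lin, Helwig, Gui and Ji (2024) showed that a canonical form yields a frame of minimal size. They replaced the eigendecompositions of earlier work by a generalized QR decomposition, which is a finite exact formula and extends to the Lorentz and unitary groups. Their constructions are derived separately for each family of groups. They concern vector features, and their minimality theorem excludes null vectors. This leaves open how many symmetries, and which features, such formulas can reach.

We answer this question for all real linear algebraic groups. A group has a square-root canonicalization on every representation exactly when its Lie algebra contains no real form of $\mathfrak{sl}_3$ (Theorem 4.1). In particular, no eigensolver is needed to canonicalize tensor features under rotations of space or under the Lorentz group, however degenerate the input. For $\mathrm{SU}(3)$, $\mathrm{GL}(3,\mathbb R)$ and $\mathrm O(6)$, there are features for which no choice of canonical form has such a formula, and adding roots of cubics is enough (Theorem 4.3). Full-rank point clouds obey a weaker condition, which we also determine (Theorem 5.1).

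## 2. Background

### 2.1 Groups and Features

Throughout, $G$ is a linear algebraic group over $\mathbb R$. The symmetry group is $G(\mathbb R)$, which we assume to be Zariski dense in $G$. Complex matrix groups are regarded as real groups, and translations act linearly in homogeneous coordinates.

A *representation* is a finite-dimensional real algebraic representation. Examples are tuples of vectors, matrices, higher-order tensors and spherical harmonics.

### 2.2 Minimal Frame Averaging

A *canonicalization* of a representation $\mathcal V$ is a map $c:\mathcal V\to\mathcal V$ such that $c(x)\in G(\mathbb R)x$ and $c(gx)=c(x)$ for all $x$ and all $g\in G(\mathbb R)$. Its *minimal frame* is
$$\mathcal F(x)=\{g\in G(\mathbb R):g\,c(x)=x\}$$
(Lin et al., 2024).

Let $\Phi:\mathcal V\to\mathcal W$ be a backbone, and let $\rho$ be the representation on $\mathcal W$. Put $z=c(x)$ and take any $g\in\mathcal F(x)$. If the stabilizer of $z$ is compact, the frame average is
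$$\langle\Phi\rangle_{\mathcal F}(x)=\rho(g)\Big(\int_{\mathrm{Stab}(z)}\rho(h)\,dh\Big)\Phi(z).\tag{1}$$

## 3. Methods

Section 3.1 fixes the meaning of a closed form. Section 3.2 turns the existence of a closed-form canonicalization into a question about points on orbits. Section 3.3 shows that the canonical form suffices to evaluate (1). The proofs are in Appendix B.

### 3.1 Closed-Form Maps

**Definition 3.1 (Closed form).** A map is *closed-form* if it is computed by a finite decision tree using real constants, the four arithmetic operations, sign tests and square roots of nonnegative numbers. It is *cubic closed-form* if the tree may also extract real roots of cubic polynomials.

Gram–Schmidt orthogonalization, pivoting, rank tests and sorting are closed-form. The eigenvalues of a symmetric $3\times3$ matrix are not.

That last fact does not rule out a closed-form canonicalization. Square roots suffice to build a symmetric tridiagonal matrix with a given real-rooted characteristic polynomial (Schmeisser, 1993), and this matrix is a canonical form. An impossibility proof must exclude every choice of representatives.

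### 3.2 Canonical Forms as Points on Orbits

The orbit of an input is defined by equations in its invariants. To canonicalize, we must solve these equations using the invariants alone.

An ordered field $k$ is *Euclidean* if all its positive elements are squares. All our Euclidean fields contain $\mathbb R$. Write $\hat k$ for the real closure of $k$ and $\bar k=\hat k(i)$ for its algebraic closure. We call $k$ *cubically closed* if it also contains all roots in $\hat k$ of cubics over $k$.

A *homogeneous space* of $G$ over $k$ is a $G$-variety $X$ over $k$ such that $G(\bar k)$ is transitive on $X(\bar k)$. It is a *torsor* if its stabilizers are trivial.

**Definition 3.2 (Enough points).** A homogeneous space $X$ has *enough points* if every semialgebraically connected component of $X(\hat k)$ meets $X(k)$.

Components matter because one complex orbit may contain several real orbits.

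**Lemma 3.3.** *Let $G$ be connected, and let $Y$ be a $G$-stable locally closed subvariety of a representation.*

1. *Suppose that, for every Euclidean $k$, every orbit in $Y$ defined over $k$ has enough points. Then $Y(\mathbb R)$ has a closed-form canonicalization. The same holds for cubically closed fields and cubic closed forms.*
2. *Suppose that $Y$ is irreducible with Zariski dense real points. Let $Y\to B$ be a dominant invariant morphism whose generic fibre $X$ is a homogeneous space. If $Y(\mathbb R)$ has a closed-form canonicalization, then $X$ has a point over an extension of $\mathbb R(B)$ whose degree is a power of $2$.*

### 3.3 Frame Averaging without Frames

At a symmetric input, the frame can be harder to compute than the canonical form. The following is a form of the icosahedral equation of Klein (1884).

**Proposition 3.4.** *For $\mathrm{SO}(3)$ acting on spherical harmonics of degree $6$, no decision tree computes an element of $\mathcal F(x)$ for every $x$. This holds for every canonicalization, even if radicals of all orders are allowed.*

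The average can nevertheless be computed. Let $G_z$ be the algebraic stabilizer of $z$, and let $\mathcal W_z$ be its fixed subspace in $\mathcal W$. Let $\mathcal W_z'$ be the real subspace whose complexification is spanned by the images of $\rho(h)-I$ for $h\in G_z(\mathbb C)$. If these two subspaces are complementary, let $\Pi_z$ project onto $\mathcal W_z$ along $\mathcal W'_z$. Otherwise, let it project orthogonally onto $\mathcal W_z$.

**Theorem 3.5.** *Let $c$ be a canonicalization, $z=c(x)$ and $g\in\mathcal F(x)$. The matrix $M(x)=\rho(g)\Pi_z$ is independent of $g$, and it is computed from $(x,z)$ by arithmetic and sign tests alone. The map*
$$x\longmapsto M(x)\,\Phi(c(x))$$
*is equivariant for every $\Phi$, and it equals $\Phi$ if $\Phi$ is an equivariant polynomial. If $G(\mathbb R)$ is compact, it is the minimal frame average (1).*

## 4. Arbitrary Features

### 4.1 The Classification

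Our main result is proved in Appendix E.

**Theorem 4.1.** *For a real linear algebraic group $G$ with Lie algebra $\mathfrak g$, the following are equivalent.*

1. *Every representation of $G$ has a closed-form canonicalization.*
2. *No subalgebra of $\mathfrak g$ is isomorphic to $\mathfrak{su}(3)$, $\mathfrak{su}(2,1)$ or $\mathfrak{sl}(3,\mathbb R)$.*
3. *Every simple factor of $\mathfrak g/\mathrm{rad}\,\mathfrak g$ is one of*
$$\mathfrak{so}(3),\ \ \mathfrak{so}(2,1),\ \ \mathfrak{so}(3,1),\ \ \mathfrak{so}(5),\ \ \mathfrak{so}(4,1),\ \ \mathfrak{so}(3,2),\ \ \mathfrak{so}(5,\mathbb C),\ \ \mathfrak{so}(5,1).$$

The answer depends on the real form. The groups $\mathrm O(6)$ and $\mathrm O(1,5)$ have the same complexification, but only the second satisfies these conditions. Table 1 lists the common families.

**Table 1.** Existence of closed-form canonicalizations. The last column gives sufficient conditions.

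| Group | Full-rank point clouds | All features | All features, with cubics |
|---|---|---|---|
| $\mathrm O(d),\mathrm{SO}(d),\mathrm E(d),\mathrm{SE}(d)$ | always | iff $d\le5$ | $d\le6$ |
| $\mathrm O(1,d-1),\mathrm{SO}(1,d-1)$ | always | iff $d\le6$ | $d\le6$ |
| $\mathrm O(p,q)$ with $p,q\ge2$ | always | iff $p+q\le5$ | $p+q\le6$ |
| $\mathrm U(d),\mathrm{SU}(d),\mathrm{GL}(d,\mathbb R),\mathrm{SL}(d,\mathbb R)$ | always | iff $d\le2$ | $d\le4$ |
| $\mathrm{PU}(d)$ | iff $d$ is a power of $2$ | iff $d\le2$ | $d\le4$ |

### 4.2 Degenerate Inputs

Necessity comes from a nonabelian subgroup of order $27$. It produces an obstruction of order $3$, which square roots cannot remove.

Sufficiency is the harder direction, since it must cover every possible stabilizer. It follows from Lemma 3.3 and the next theorem, proved in Appendix D.

**Theorem 4.2.** *Let $G$ be connected and satisfy condition 3 of Theorem 4.1. Then every homogeneous space of $G$ over a Euclidean field containing $\mathbb R$ has enough points.*

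The proof covers the given space by spaces with smaller and smaller stabilizers, keeping track of one real point. Each step has a cohomological obstruction.

At odd primes, the obstruction vanishes because the relevant Sylow subgroups are abelian. The exception is $\mathfrak{so}(5,1)$ at the prime $3$, where we use its quaternionic structure. At the prime $2$, the obstruction lives in field extensions of degree at most $6$, where we remove it by explicit quadratic constructions.

### 4.3 Cubic Equations

For the smallest groups excluded by Theorem 4.1, a cubic equation is the only missing operation.

**Theorem 4.3.** *Suppose that every simple factor of $(\mathfrak g/\mathrm{rad}\,\mathfrak g)\otimes\mathbb C$ has type $A_1$, $A_2$, $A_3$ or $B_2$. Then every representation of $G$ has a cubic closed-form canonicalization.*

This includes $\mathrm{SU}(3)\times\mathrm{SU}(2)\times\mathrm U(1)$ and the conformal group $\mathrm O(2,4)$.

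## 5. Full-Rank Point Clouds

Let $G\subseteq\mathrm{GL}_d$ act on point clouds of rank $d$. As in Lin et al. (2024), selecting the first $d$ independent columns reduces the problem to invertible matrices.

A *generalized QR decomposition* for $G$ is a closed-form map $Q:\mathrm{GL}(d,\mathbb R)\to G(\mathbb R)$ with $Q(gP)=gQ(P)$. The canonical form is then $Q(P)^{-1}P$, and the minimal frame is $\{Q(P)\}$.

**Theorem 5.1.** *Let $G_{\rm ss}$ be a maximal connected semisimple subgroup of $G(\mathbb C)$. Then $G$ has a generalized QR decomposition if and only if $|\pi_1(G_{\rm ss})|$ is a power of $2$ and $G_{\rm ss}$ has no factor of type $F_4$, $E_6$, $E_7$ or $E_8$. If this condition fails, no representation with trivial generic stabilizer has a closed-form canonicalization.*

For example, $\mathrm{PU}(3)$ acts on pairs of Hermitian $3\times3$ matrices with trivial generic stabilizer. Such pairs therefore have no closed-form canonicalization under unitary conjugation, although a single Hermitian matrix has one.

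## 6. Related Work

Puny et al. (2022) build frames from eigenvectors, Kaba et al. (2023) learn canonicalizations, and Lin et al. (2024) give explicit minimal frames for the classical groups. Zhou et al. (2026) study averaging for noncompact groups. Dym et al. (2024) prove topological obstructions to continuous canonicalization. Our obstruction is algebraic and also applies to discontinuous maps. Algebraic cross-sections and their degrees appear in the moving-frame constructions of Hubert and Kogan (2007).

For free actions, the underlying problem is to split a torsor, which was studied by Grothendieck (1958), Tits (1992) and Totaro (2005). Theorem 5.1 combines that theory with a descent to real points.

For nonfree actions, the corresponding arithmetic problem compares fields of moduli with fields of definition. Mestre (1991) reconstructs a generic binary sextic from its invariants through a conic. Doyle and Silverman (2019) bound the required degree for endomorphisms of projective space, and Bresciani (2023) studies the obstruction for plane curves. These works treat particular groups and do not prescribe a real orbit. To our knowledge, the classification in Theorem 4.1 is new.

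The reduction to finite stabilizers in Appendix D follows Springer (1966), who treated fields of cohomological dimension at most one. Scheiderer (1996) and Flicker, Scheiderer and Sujatha (1998) proved real versions for fields of virtual cohomological dimension at most one. Euclidean fields need not satisfy that hypothesis, and Theorem 4.1 shows that over them the answer depends on the group.

## 7. Limitations

The decision trees come from a compactness argument. We prove no bound on their size or numerical conditioning, and they are discontinuous in general. We also do not classify the groups that can be canonicalized with radicals of all orders. Already for free actions, that problem leads to Tits' question on splitting $E_8$-torsors by solvable extensions (see Chernousov et al., 2006).

## 8. Conclusion

The operations of a QR decomposition canonicalize all features of a group exactly when its Lie algebra contains no real form of $\mathfrak{sl}_3$. For these groups, exact equivariance costs one backbone call and one finite formula at every input. Finding small formulas for rotations and Lorentz transformations is a natural next step.

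## A. Notations and Cited Results

We write $G^+$ for the identity component of the Lie group $G(\mathbb R)$, and $G^+(\mathbb K)$ for its extension to a real closed field $\mathbb K\supseteq\mathbb R$. If $X$ is a homogeneous space, the components of $X(\mathbb K)$ are the $G^+(\mathbb K)$-orbits, because these orbits are open and connected. Extending the real closed field does not change the set of components.

For a Euclidean field $k$, put
$$\Gamma=\mathrm{Gal}(\bar k/k),\qquad\Gamma_0=\mathrm{Gal}(\bar k/k(i)),\qquad\langle\sigma\rangle=\mathrm{Gal}(\bar k/\hat k).$$
Then $\Gamma=\Gamma_0\rtimes\langle\sigma\rangle$. The field $k(i)$ contains $\mathbb C$, and all its elements are squares. We write $A[n]$ for the $n$-torsion of an abelian group $A$.

Besides standard facts (Borel, 1991; Bochnak et al., 1998), we use the following results.

**(R1)** A variety with an action of an algebraic group has a dense invariant open subset with a geometric quotient (Rosenlicht, 1963).

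**(R2)** Let $K$ have characteristic $0$ and contain the $p$-th roots of unity. Then $H^n(K,\mathbb Z/p)$ is generated by cup products of classes in $K^\times/K^{\times p}$ if $n=2$ (Merkurjev and Suslin, 1982) or $p=2$ (Voevodsky, 2003).

**(R3)** A linear algebraic group $N$ over $\mathbb C$ has a finite subgroup $S$ such that $H^1(K,S)\to H^1(K,N)$ is onto for all fields $K\supseteq\mathbb C$ (Chernousov et al., 2006). Every finite subgroup of $N(\bar K)$ is conjugate into $N(\mathbb C)$, by the rigidity of homomorphisms from finite groups (Weil, 1964).

**(R4)** Let $v_1,\dots,v_m$ be the extensions of a valuation to a finite extension field $L$.

- There is a common unit with any prescribed nonzero residues (Engler and Prestel, 2005).
- There is an element with prescribed values $\gamma_1,\dots,\gamma_m$, provided each pair $\gamma_a,\gamma_b$ has the same image in the value group of the finest common coarsening of $v_a$ and $v_b$ (Ribenboim, 1957).
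- A valuation with residue field $\mathbb R$ and $2$-divisible value group is compatible with exactly one ordering (the Baer–Krull theorem).

**(R5)** Let $U\to U/N$ be an $N$-torsor over $\mathbb C$, with $U$ open in a representation. Every $N$-torsor over a field containing $\mathbb C$ is a fibre of it, over a point of any prescribed dense open subset of $U/N$ (Garibaldi et al., 2003).

If $N$ is connected, every finite extension splitting the generic fibre has degree divisible by all torsion primes of $N$ (Grothendieck, 1958; Totaro, 2005). There is an odd torsion prime exactly when $|\pi_1(N_{\rm ss})|$ has an odd prime factor or $N_{\rm ss}$ has a factor of type $F_4$, $E_6$, $E_7$ or $E_8$ (Borel, 1961).

## B. Proofs for Section 3

### B.1 Two Reductions

Fix the permitted roots: none, square roots, or square roots and roots of cubics. For a tuple $u$ in a real closed field $\mathbb K\supseteq\mathbb R$, let $k_u$ be the smallest subfield that contains $\mathbb R(u)$ and is closed under them.

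**Lemma B.1.** *Let $D$ and $S$ be semialgebraic sets. Suppose that for every $\mathbb K$ and every $(u,x)\in D(\mathbb K)$, some $z$ with coordinates in $k_u$ satisfies $(u,x,z)\in S(\mathbb K)$. Then there are finitely many trees $f_1,\dots,f_m$ such that every $(u,x)\in D$ satisfies $(u,x,f_j(u))\in S$ for some $j$.*

*Proof.* Trees compute semialgebraic maps, where we let an illegal operation return $0$. Every tuple in $k_u$ is the value of a tree at $u$. If no finite list sufficed, the compactness theorem would give an elementary extension $\mathbb K$ of $\mathbb R$ and a point of $D(\mathbb K)$ at which all trees fail. This contradicts the hypothesis. ∎

By quantifier elimination, membership in a semialgebraic set is decided by arithmetic and sign tests. A tree can therefore select the first successful $f_j$. It can also test whether two points lie in the same orbit.

**Lemma B.2.** *A closed-form canonicalization exists for $G(\mathbb R)$ if and only if one exists for $G^+$. The same holds for cubic closed forms.*

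*Proof.* Let $g_1,\dots,g_m$ represent $G(\mathbb R)/G^+$. Given $c^+$, let $c(x)$ be the lexicographically least of the points $c^+(g_jx)$. Given $c$, let $c^+(x)$ be the first of the points $g_jc(x)$ that lies in $G^+x$. ∎

Every representation of the identity component $G^\circ$ embeds in the restriction of a representation of $G$. Hence we may assume that $G$ is connected in Theorems 4.1, 4.3 and 5.1.

### B.2 Proof of Lemma 3.3

(1) By (R1) and Noetherian induction, $Y$ is a finite disjoint union of invariant subvarieties, each with a morphism $\pi$ to affine space whose nonempty geometric fibres are orbits. It suffices to treat one such piece.

Let $x$ be a $\mathbb K$-point and put $u=\pi(x)$. The orbit $\pi^{-1}(u)$ is defined over $k_u$. It has enough points, so $G^+(\mathbb K)x$ contains a $k_u$-point. Lemma B.1 gives trees $f_1,\dots,f_m$ such that, for every real $x$, some $f_j(\pi(x))$ lies in the orbit of $x$. Let $c(x)$ be the first such point. It depends only on the orbit.

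(2) Since real points are dense, $K=\mathbb R(Y)$ can be ordered. Let $\mathbb K$ be its real closure, let $y\in Y(\mathbb K)$ be the generic point, and put $K_0=\mathbb R(B)$. By transfer, $c$ is also a canonicalization over $\mathbb K$.

The component of $y$ in $X(\mathbb K)$ contains a point $y'$ algebraic over $K_0$. Hence $z=c(y)=c(y')$ is a point of $X$ algebraic over $K_0$. Since $c$ is closed-form, $[K(z):K]$ is a power of $2$.

The variety $X$ is geometrically integral, so $K$ and $K_0(z)$ are linearly disjoint over $K_0$. Thus $[K_0(z):K_0]=[K(z):K]$. ∎

### B.3 Proof of Proposition 3.4

Some harmonic of degree $6$ has the icosahedral group $A_5$ as its stabilizer. Let $z$ be the canonical form of its orbit, and let $x$ be a generic point of that orbit over a real closed field. Every $g$ with $gz=x$ generates the function field of $\mathrm{SO}(3)$ over $\mathbb R(x)$. This extension is Galois with group $A_5$, so it lies in no tower of radical extensions. ∎

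### B.4 Proof of Theorem 3.5

Two choices of $g$ differ by an element of $G_z$, which fixes the image of $\Pi_z$. So $M(x)$ is well defined, and $M(hx)=\rho(h)M(x)$. This gives equivariance. An equivariant polynomial is also $G(\mathbb C)$-equivariant. It therefore satisfies $\Phi(z)\in\mathcal W_z$ and $M(x)\Phi(z)=\Phi(x)$.

The matrix is a semialgebraic function of $(x,z)$. Over any $\mathbb K$, the projector $\Pi_z$ is defined over $\mathbb R(z)$, and $\rho(g)\Pi_z$ is the same for all $g\in G(\mathbb K(i))$ with $gz=x$. It is therefore fixed by every automorphism of $\mathbb K(i)$ over $\mathbb R(x,z)$, so its entries lie in $\mathbb R(x,z)$. Now apply Lemma B.1 with no roots permitted.

If $G(\mathbb R)$ is compact, polar decomposition shows that $G_z(\mathbb R)$ is Zariski dense in $G_z$. Then $\Pi_z$ is the Haar average in (1). ∎

## C. Small Extensions of Euclidean Fields

Let $k\supseteq\mathbb R$ be Euclidean.

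**Lemma C.1.**

1. *If $[L:k(i)]\le6$, then $\mathrm{Br}(L)[2]=0$.*
2. *If $L/k$ is finite, every assignment of signs to the $k$-embeddings $L\to\hat k$ is realized by an element of $L$.*
3. *If $[L:k]\le6$ and $a\in L^\times$ is positive under all these embeddings, then $a$ is a sum of two squares in $L$.*

*Proof.* (1) Over $k(i)$, any $r$ quadratic forms in more than $r(r+1)/2$ variables have a nontrivial common zero. We recall the standard induction (cf. Leep, 1984).

Take a common zero $v$ of the first $r-1$ forms. In the space orthogonal to $v$ for these forms, a complement of $v$ has dimension greater than $r(r-1)/2$. It therefore contains another common zero $w$. The first $r-1$ forms vanish on the span of $v$ and $w$, and the last form has a zero there.

Put $r=[L:k(i)]$. The norm form of a quaternion algebra over $L$ gives $r$ forms in $4r$ variables, and $4r>r(r+1)/2$. So all quaternion algebras over $L$ split. They generate $\mathrm{Br}(L)[2]$ by (R2).

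(2) Let $v$ be the valuation of $k$ whose ring consists of the elements bounded by a real number. Its residue field is $\mathbb R$, and its value group is $2$-divisible. Its extensions $v_1,\dots,v_m$ to $L$ have $2$-divisible value groups and residue fields $\mathbb R$ or $\mathbb C$.

Embeddings $L\to\hat k$ correspond to orderings of $L$. By (R4), these correspond to the $v_j$ with residue field $\mathbb R$. A unit with suitable residues $\pm1$ has the required signs.

(3) We may assume $i\notin L$. The values $v_j(a)$ satisfy the compatibility condition in (R4), and hence so do the values $-v_j(a)/2$. After multiplying $a$ by a square, we may therefore assume that it is a unit for every $v_j$. Its real residues are positive. After multiplying by another square, we may assume that all its residues are $1$.

All conjugates of $a$ are now infinitesimally close to $1$. Multiply its minimal polynomial by a power of $t-1$ to obtain a monic $f\in k[t]$ of degree $6$. Then $f\approx(t-1)^6$, where $\approx$ means that the coefficients differ infinitesimally. Write $f(t)=A(t^2)-tB(t^2)$, so that
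$$A(s)\approx(s+1)(s^2+14s+1),\qquad B(s)\approx6(s+3)(s+\tfrac13).$$

Since $k$ is Euclidean, $B=\beta(s+b_1)(s+b_2)$ over $k$, with $\beta\approx6$, $b_1\approx3$ and $b_2\approx\frac13$. Put
$$\varepsilon=\frac{A(-1)}{\beta(b_1-1)}\approx0.$$
The cubic $A(s)+\varepsilon\beta s(s+b_1)$ vanishes at $-1$. It therefore factors over $k$ as $(s+1)(s+a_1)(s+a_2)$, with $a_{1,2}\approx7\pm4\sqrt3>0$. Consequently,
$$f(t)=(t^2+1)(t^2+a_1)(t^2+a_2)-\beta t\,(t^2+b_1)(t^2+\varepsilon t+b_2).$$

Each of the five quadratics is positive definite, so it is a sum of two squares in $k[t]$. None vanishes at $a$, because $i\notin L$. The equation $f(a)=0$ thus expresses $a$ as a quotient of norms from $L(i)$. ∎

We use cohomology relative to $\sigma$ to keep track of a real point. Let $\Delta$ be a profinite group containing the involution $\sigma$, and let $A$ be a discrete $\Delta$-module. Write $H^n(\Delta,\sigma;A)$ for the cohomology of the continuous cochains that vanish on $\langle\sigma\rangle^n$. These groups have long exact sequences in $A$, and there is an exact sequence
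$$H^1(\Delta,A)\to H^1(\langle\sigma\rangle,A)\to H^2(\Delta,\sigma;A)\to H^2(\Delta,A)\to H^2(\langle\sigma\rangle,A).\tag{2}$$
In particular, $H^2(\Delta,\sigma;A)$ is a torsion group.

An extension of $\Delta$ by $A$, together with an involution lifting $\sigma$, defines a class in $H^2(\Delta,\sigma;A)$. This class vanishes exactly when some continuous homomorphic section sends $\sigma$ to that lift.

**Lemma C.2.** *Let $M$ be an $\mathbb F_2$-space of dimension $1$, or of dimension $2$ or $4$ with a nondegenerate alternating form. For every continuous action of $\Gamma$ preserving the form, $H^2(\Gamma,\sigma;M)=0$. For every such action of $\Gamma_0$, we have $H^2(\Gamma_0,M)=0$.*

*Proof.* By (R2), $H^n(\Gamma_0,\mathbb F_2)=0$ for $n\ge1$. Also, $H^n(\Gamma,\mathbb F_2)$ is generated by the $n$-th power of the class of $-1$, so it restricts isomorphically to $\langle\sigma\rangle$. Thus all relative cohomology of $\mathbb F_2$ vanishes.

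After adding trivial summands, we may assume $\dim M=4$. The isomorphism $\mathrm{Sp}_4(\mathbb F_2)\cong S_6$ identifies $M$ with $I/\mathbb F_2$, where $I$ is the even-weight submodule of the permutation module $P=\mathbb F_2^6$. Since $P/I=\mathbb F_2$, the long exact sequences reduce both claims to $P$.

By Shapiro's lemma, the claim for $\Gamma_0$ follows from Lemma C.1(1).

For $\Gamma$, each orbit on the six coordinates gives a field $L$ with $[L:k]\le6$. The first map in (2) is the sign map on $L^\times/L^{\times2}$, which is onto by Lemma C.1(2). The last map restricts $\mathrm{Br}(L)[2]$ along the embeddings $L\to\hat k$.

By Lemma C.1(1), every class in $\mathrm{Br}(L)[2]$ is split by $L(i)$, so it is a quaternion class $(a,-1)$. If all its restrictions vanish, then $a$ is positive under every embedding, and Lemma C.1(3) gives $(a,-1)=0$. The last map in (2) is therefore injective, and the relative group vanishes. ∎

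## D. Points on Homogeneous Spaces

Fix a Euclidean field $k\supseteq\mathbb R$. Call a connected real group *good* if all its homogeneous spaces over $k$ have enough points.

### D.1 Three Lemmas

**Lemma D.1.** *Quotients and extensions of good groups are good. Connected solvable groups are good.*

*Proof.* A surjection of connected algebraic groups is onto on the identity components of their $\hat k$-points. This proves the claim for quotients.

Suppose that $N$ and $G/N$ are good, and let $x\in X(\hat k)$. The space $X/N$ is homogeneous under $G/N$. We can therefore move $x$ by $G^+(\hat k)$ until its image in $X/N$ is a $k$-point. The fibre through $x$ is then a homogeneous space of $N$ over $k$, and it has enough points.

A connected solvable real group is an iterated extension of $\mathbb G_a$, $\mathbb G_m$ and $\mathrm{SO}(2)$. A homogeneous space of one of these is a point or a torsor under an isomorphic group. Torsors under $\mathbb G_a$ and $\mathbb G_m$ are trivial and have enough points. A torsor under $\mathrm{SO}(2)$ is a circle $s^2+t^2=a$. If it has a $\hat k$-point, it is connected and contains $(\sqrt a,0)$. ∎

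**Lemma D.2.** *If $G$ is connected, every $G$-torsor $Q$ over $k$ that is trivial over $k(i)$ has enough points.*

*Proof.* The group $G'=\mathrm{Aut}_G(Q)$ is isomorphic to $G$ over $k(i)$, so it has a split Borel subgroup $B$ over $k(i)$. The intersection $B\cap\sigma B$ is defined over $k$ and contains a maximal torus $T'$ of $G'$ defined over $k$. This torus splits over $k(i)$, since it lies in $B$.

Each point $q$ of $Q$ gives an isomorphism $\iota_q:G'\to G$, with $\iota_{gq}=g\,\iota_q\,g^{-1}$. Let $q\in Q(\hat k)$. Every component of the $\hat k$-points of the variety of maximal tori of $G$ contains a real point. After moving $q$ by $G^+(\hat k)$, we may thus assume that $T=\iota_q(T')$ is defined over $\mathbb R$.

The isomorphism $\iota_q|_{T'}:T'\to T$ is defined over $\hat k$. It is also defined over $k(i)$, since both tori split there. Hence it is defined over $k$.

The set $\{q':\iota_{q'}|_{T'}=\iota_q|_{T'}\}$ is therefore a homogeneous space over $k$ under the centralizer of $T$, and it contains $q$. This centralizer is connected and nilpotent, so Lemma D.1 applies. ∎

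**Lemma D.3.** *Let $F\le\mathrm{GL}_n(\mathbb C)$ be finite with $n\le4$, and let $P$ be a normal $2$-subgroup. Every $F$-chief factor of $P$ has dimension at most $2$, or else $n=4$ and it has dimension $4$ with an invariant nondegenerate alternating form.*

*Proof.* If $F$ lies in a direct product, each chief factor of $P$ occurs in one of the projections. We may therefore assume that $F$ is irreducible.

Suppose that $F$ is monomial. It acts on each chief factor through a subgroup of $S_4$, and the irreducible $\mathbb F_2$-modules of such a subgroup have dimension at most $2$.

Suppose that $F$ is primitive, so that its abelian normal subgroups are scalar. If $P$ had class at least $3$, the second last nontrivial term of its lower central series would be abelian and noncentral. So $[P,P]$ is scalar, of some order $2^e$. If $e\ge2$, the elements $x^{2^{e-1}}$ with $x\in P$ commute with each other and are therefore scalar. This forces $[P,P]$ to have exponent at most $2^{e-1}$, a contradiction.

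Thus $e\le1$, and the commutator makes $P/Z(P)$ a nondegenerate alternating $\mathbb F_2$-space. Its order is the square of the degree of an irreducible constituent of $P$, so it is at most $n^2$. If it has dimension $4$ and is reducible, an invariant subspace and its orthogonal show that its composition factors have dimension at most $2$. The factors in $Z(P)$ have dimension $1$.

In the remaining case, $n=4$ and $F$ interchanges two planes. Apply the case $n=2$ to the subgroup of index $2$ that preserves them. Each chief factor then has dimension at most $2$, or is a sum of two interchanged subspaces of dimension $2$. In the latter case, the orthogonal sum of their unique nonzero alternating forms is invariant. ∎

### D.2 Proof of Theorem 4.2

By Lemma D.1, we may assume that $G$ is simply connected with one of the eight listed Lie algebras. Then $G(\mathbb C)$ is one of
$$\mathrm{SL}_2,\qquad\mathrm{SL}_2\times\mathrm{SL}_2,\qquad\mathrm{Sp}_4,\qquad\mathrm{Sp}_4\times\mathrm{Sp}_4,\qquad\mathrm{SL}_4.$$
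The last case occurs only for $G=\mathrm{SL}_2(\mathbb H)$, whose Lie algebra is $\mathfrak{so}(5,1)$.

Let $X$ be a homogeneous space and let $x\in X(\hat k)$. The group $G(\bar k)\rtimes\Gamma$ acts on $X(\bar k)$. Call a subgroup $\mathcal E$ of this group *admissible* if:

- it maps onto $\Gamma$;
- it contains $\sigma$ and an open subgroup of $\Gamma$;
- its kernel $H=\mathcal E\cap G(\bar k)$ is Zariski closed.

The stabilizer of $x$ is admissible. By the descending chain condition on closed subgroups, it contains a minimal admissible subgroup $\mathcal E$.

It suffices to show that $H=1$. In that case, $\mathcal E$ is the graph of a continuous cocycle that is trivial on $\sigma$. It defines a torsor $Q$, an equivariant $k$-morphism $Q\to X$, and a point of $Q(\hat k)$ above $x$. Torsors under $\mathrm{SL}_n$ and $\mathrm{Sp}_4$ are trivial, so Lemma D.2 applies to $Q$. This gives a $k$-point in the component of $x$.

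**Step 1: $H$ is finite.** The group $H$ is $\sigma$-stable, so $H^\circ$ has a $\sigma$-stable maximal torus. Since maximal tori are conjugate, the normalizer of this torus in $\mathcal E$ is admissible. By minimality, the torus is normal. Hence $H^\circ$ is nilpotent.

If $H^\circ\ne1$, then $A=H^\circ/[H^\circ,H^\circ]$ is infinite and divisible, and each $A[n]$ is finite. The group $\mathcal E/[H^\circ,H^\circ]$ is an extension of the profinite group $\Delta=\mathcal E/H^\circ$ by $A$. Its class in $H^2(\Delta,\sigma;A)$ is killed by some $n$, so it comes from $H^2(\Delta,\sigma;A[n])$.

There is thus a continuous set-theoretic section $s$ with $s(1)=1$, $s(\sigma)=\sigma$, and factor set in $A[n]$. The preimage of $A[n]\,s(\Delta)$ is a smaller admissible subgroup, a contradiction.

**Step 2: $H$ is solvable.** The number of Sylow $2$-subgroups of $H$ is odd, so $\sigma$ normalizes one of them, say $H_2$. By the Frattini argument, its normalizer in $\mathcal E$ is admissible. Thus $H_2$ is normal.

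The group $H/H_2$ has odd order, so it has an odd number of Sylow $p$-subgroups for every $p$. The same argument shows that they are normal. Hence $H/H_2$ is nilpotent.

Suppose now that $H\ne1$. Choose $H'<H$ maximal among the proper subgroups normal in $\mathcal E$. Then $M=H/H'$ is an irreducible $\mathbb F_p\Gamma$-module for some prime $p$. The extension $\mathcal E/H'$ defines a class
$$\alpha\in H^2(\Gamma,\sigma;M).$$
If $\alpha=0$, we obtain an admissible subgroup with kernel $H'$, contrary to minimality. We show that $\alpha=0$ in every case.

**Step 3: a finite model.** By (R3), conjugating $\mathcal E$ by an element of $G(\bar k)$ puts $H$ inside $G(\mathbb C)$. Then $\Gamma_0$ fixes $H$ pointwise. The part $\mathcal E_0$ of $\mathcal E$ above $\Gamma_0$ therefore defines a cocycle in $N_G(H)/H$.

By (R3) again, a further conjugation gives a finite group $F\le G(\mathbb C)$, with $H$ normal in $F$, and a surjection $\varphi:\Gamma_0\to F/H$ such that
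$$\mathcal E_0=\{(f,\gamma)\in F\times\Gamma_0:fH=\varphi(\gamma)\}.$$
We work with this conjugate and write $\sigma'$ for the image of $\sigma$.

**Step 4: $p=2$.** Let $M_1$ be an irreducible $\Gamma_0$-submodule of $M$. It is isomorphic to an $F$-chief factor of $H_2$. Lemma D.3 applies to it, after projecting to one factor if $G(\mathbb C)$ is a product. So $M_1$ has the form required by Lemma C.2.

If $M\ne M_1$, then $M=M_1\oplus\sigma M_1$ is induced from $\Gamma_0$. By (2) and Shapiro's lemma,
$$H^2(\Gamma,\sigma;M)=H^2(\Gamma_0,M_1)=0.$$

If $M=M_1$ and $\dim M>1$, then $\sigma$ acts as an involution on the nonzero $\mathbb F_2$-space of $\Gamma_0$-invariant alternating forms. It fixes a nonzero form, which is nondegenerate by irreducibility. Lemma C.2 gives $\alpha=0$, as it also does when $\dim M=1$.

**Step 5: $p$ odd, with abelian Sylow subgroup.** Let $\Gamma_p\le\Gamma_0$ be a Sylow pro-$p$ subgroup. By (2), $H^2(\Gamma,\sigma;M)=H^2(\Gamma,M)$, and this group injects into $H^2(\Gamma_p,M)$. It therefore suffices to find a continuous homomorphic section $\Gamma_p\to\mathcal E_0$.

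Choose a Sylow $p$-subgroup $S$ of $F$ whose image in $F/H$ is $\varphi(\Gamma_p)$, and suppose that $S$ is abelian. The fixed field of $\Gamma_p$ contains all roots of unity. By Kummer theory, $\mathrm{Hom}(\Gamma_p,\mathbb Q/\mathbb Z)$ is divisible, and hence injective as an abelian group. By duality, $\varphi|_{\Gamma_p}$ lifts to $S$. This gives the section.

A nonlinear irreducible representation of an odd $p$-group has dimension at least $p$ and is not self-dual. So $S$ is abelian unless $p=3$ and $G=\mathrm{SL}_2(\mathbb H)$.

**Step 6: $p=3$, $G=\mathrm{SL}_2(\mathbb H)$, and $S$ nonabelian.** The group $G(\bar k)\rtimes\Gamma$ acts semilinearly on the lines of $\bar k^4$. The element $\sigma$ acts through a quaternionic structure, so it fixes no line. The same is true of $\sigma'$.

Under $S$, we have $\mathbb C^4=U\oplus\ell_4$, with $U$ irreducible of dimension $3$. Since $S\le\mathrm{SL}_4$, it acts faithfully on $U$. Its centre is therefore cyclic and contains
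$$z=\mathrm{diag}(\omega,\omega,\omega,1),\qquad\omega=e^{2\pi i/3}.$$
Every nontrivial normal subgroup of $S$ contains $z$. In particular, $z\in[S,S]$, and $z\in S\cap H$ because $3$ divides $|H|$.

The $F$-chief factors of $H_2$ have dimension at most $4$, and the Sylow $3$-subgroups of $\mathrm{GL}_4(\mathbb F_2)$ are abelian. So $z$ acts trivially on all these factors. By coprime action, it centralizes $H_2$.

The group $C_H(H_2)$ is a central extension of a subgroup of $H/H_2$, so it is nilpotent. Its Sylow $3$-subgroup $O$ is normal in $\mathcal E$, contains $z$, and lies in $S$. Put $B=Z(O)[3]$. Then $B$ is normal in $\mathcal E$ and contains $z$.

*We first determine $B$.* The element $z'=\sigma'z\sigma'$ lies in $B$, and its fixed space is the line $\sigma'\ell_4\ne\ell_4$. Thus $B$ is not scalar on $U$. By Clifford's theorem, $U$ is a sum of three $B$-eigenlines $\ell_1,\ell_2,\ell_3$, permuted cyclically by $S$.

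Let $T\le\mathrm{SL}_4$ be the diagonal torus for $\ell_1,\dots,\ell_4$. Let $z_j\in T$ act as $1$ on $\ell_j$ and as $\omega$ on the other lines. Then $z=z_4$, and $z'=z_j^{\pm1}$ for some $j\le3$. Conjugating by $S$ shows that $B$ contains all four $z_j$. They generate $T[3]$, so $B=T[3]$.

*We next determine $O$.* The four lines are the weight spaces of $B$, so $\mathcal E$ permutes them. Its image in $S_4$ contains a $3$-cycle and an involution without fixed points. Hence it contains $A_4$.

The group $H_2$ centralizes $B$, so it lies in $T$. The image of $H$ in $S_4$ thus has odd order and is normalized by $A_4$, which forces it to be trivial. Therefore $H\le T$ and $O=S\cap H$.

On the torsion of $T$, the group $\mathcal E$ acts by coordinate permutations, possibly composed with inversion. So $O$ is $A_4$-stable. Let $3^e$ be its exponent. The $3^{e-1}$-th powers in $O$ form a nonzero submodule of the irreducible $A_4$-module $T[3]$. They therefore fill $T[3]$, and $O=T[3^e]$.

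*We now construct the section.* We have $S\le T\rtimes C$, where $C$ is generated by the cyclic permutation matrix of $\ell_1,\ell_2,\ell_3$. The $3^e$-th power map and the first three coordinates give $C$-equivariant isomorphisms $T/O\cong T\cong\mathbb G_m^3$.

For $\gamma\in\Gamma_3$, write
$$\varphi(\gamma)=t_\gamma c_\gamma\in(T/O)\rtimes C.$$
Then $\gamma\mapsto c_\gamma$ is a homomorphism, and $t$ is a cocycle in $\mathbb G_m^3$ twisted by these coordinate permutations. By Shapiro's lemma and Hilbert's Theorem 90, $t$ is a coboundary. Thus some $\tau\in T(\bar k)$ satisfies
$$\tau^{-1}c_\gamma\,\gamma(\tau)\equiv t_\gamma c_\gamma\pmod O\qquad\text{for all }\gamma\in\Gamma_3.$$
The map $\gamma\mapsto\tau^{-1}(c_\gamma,\gamma)\tau$ is a continuous homomorphic section with values in $\mathcal E_0$.

Hence $\alpha=0$ in all cases, and $H=1$. ∎

## E. Proofs of the Classification Theorems

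By Appendix B.1, we assume that $G$ is connected.

### E.1 Proof of Theorem 4.1

**(3) implies (1).** This follows from Theorem 4.2 and Lemma 3.3(1).

**(2) implies (3).** By the Levi decomposition, it suffices to find a real form of $\mathfrak{sl}_3$ in every real simple Lie algebra outside the list.

- The algebras $\mathfrak{sl}(n,\mathbb R)$, $\mathfrak{sl}(n,\mathbb H)$ and $\mathfrak{sp}(2n,\mathbb R)$ contain $\mathfrak{sl}(3,\mathbb R)$ for $n\ge3$. So does the split form of $G_2$.
- The algebras $\mathfrak{su}(p,q)$ and $\mathfrak{sp}(p,q)$ contain $\mathfrak{su}(3)$ or $\mathfrak{su}(2,1)$ for $p+q\ge3$.
- The algebra $\mathfrak{so}^*(2n)$ contains $\mathfrak{su}(3)$ for $n\ge3$.
- If $p+q\ge6$ and $\{p,q\}\ne\{5,1\}$, then $\mathfrak{so}(p,q)$ contains one of $\mathfrak{so}(6)\cong\mathfrak{su}(4)$, $\mathfrak{so}(4,2)\cong\mathfrak{su}(2,2)$ and $\mathfrak{so}(3,3)\cong\mathfrak{sl}(4,\mathbb R)$.
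- Every other exceptional algebra, and every complex simple algebra not of type $A_1$ or $B_2$, has a maximal compact subalgebra containing $\mathfrak{su}(3)$.

The simple algebras not covered here are the eight in the list.

**(1) implies (2).** Suppose that $\mathfrak g$ contains a real form of $\mathfrak{sl}_3$. It is the Lie algebra of a real algebraic subgroup $L$, with $L(\mathbb C)$ equal to $\mathrm{SL}_3$ or $\mathrm{PGL}_3$. In suitable coordinates, complex conjugation on $L$ is one of
$$g\mapsto\bar g,\qquad g\mapsto\bar g^{-T},\qquad g\mapsto J\bar g^{-T}J,$$
where $J$ is the matrix of a transposition.

Let $N$ be generated by the cyclic permutation matrix and the $3$-torsion of the diagonal torus of $L(\mathbb C)$. It is stable under each of these maps, so it is a finite algebraic subgroup defined over $\mathbb R$. For both $\mathrm{SL}_3$ and $\mathrm{PGL}_3$, it is nonabelian of order $27$. Its centre $Z$ has order $3$ and is its Frattini subgroup, and $N/Z\cong(\mathbb Z/3)^2$ over $\mathbb C$.

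Take a faithful real representation $W$ of the algebraic group $N/Z$. Put
$$Y=(G\times W)/N,\qquad B=W/N,$$
where $n\in N$ acts by $(g,w)\mapsto(gn^{-1},nw)$. The affine $G$-variety $Y$ embeds in a representation of $G$. It is irreducible with dense real points, because $G\times W$ is. The generic fibre $X$ of $Y\to B$ is a homogeneous space.

If (1) holds, Lemma 3.3(2) gives a point of $X$ over an extension $K_1/\mathbb R(B)$ of $2$-power degree. The fibre of $G\times W\to Y$ over this point is an $N$-torsor. It maps equivariantly to the generic fibre of $W\to B$, which is an $N/Z$-torsor. So the latter torsor lifts to $N$ over $K_1$.

Over $\mathbb C(B)$, the obstruction to this lift lies in $H^2(\mathbb C(B),\mathbb Z/3)$. It dies in an extension of degree prime to $3$, so it is zero. The lift extends over a dense open subset of $B_{\mathbb C}$. By (R5), every $N/Z$-torsor over every field containing $\mathbb C$ then lifts to $N$.

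This is false over $\mathbb C((s))((t))$. The absolute Galois group of this field is $\hat{\mathbb Z}^2$, which maps onto $N/Z$. Any lift would map onto $N$, since $Z$ is the Frattini subgroup. But $N$ is nonabelian. ∎

### E.2 Proof of Theorem 4.3

Let $k$ be cubically closed. Real cube roots and angle trisections are available in $k$, so every element of $k(i)$ is a cube. Thus $\Gamma_0$ has no quotient of order $2$ or $3$, and $H^2(\Gamma_0,\mathbb Z/3)=0$ by (R2).

We repeat Appendix D.2. Now $G(\mathbb C)$ is $\mathrm{SL}_2$, $\mathrm{SL}_3$, $\mathrm{SL}_4$, $\mathrm{Sp}_4$, or the square of one of them. Steps 1–4 are unchanged, and Step 5 handles $p\ge5$.

Let $p=3$, and let $H_3$ be a Sylow $3$-subgroup of $H$. It maps onto $M$, and $F=H\,N_F(H_3)$. We claim that every $u\in N_F(H_3)$ whose order is a power of a prime at least $5$ centralizes $H_3$.

It suffices to check this in each factor $\mathrm{GL}_n$ with $n\le4$. There are at most four isotypic components for $H_3$, so $u$ preserves each of them. On a component where $H_3$ is scalar, the claim is clear.

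Any other component is irreducible of dimension $3$. The image $D$ of $H_3$ on it is nonabelian and monomial, so it has one or four abelian subgroups of index $3$. The element $u$ normalizes each such subgroup $A$ and fixes its three eigenlines. It therefore acts trivially on $A$ and on $D/A$. By coprime action, it centralizes $D$. This proves the claim.

It follows that $\Gamma_0$ acts on $M$ through a group of order $2^a3^b$. This group is solvable and has no quotient of order $2$ or $3$, so it is trivial. Hence $H^2(\Gamma_0,M)=0$, and $\alpha=0$ as in Step 5. Lemma 3.3(1) completes the proof. ∎

### E.3 Proof of Theorem 5.1

Suppose that the condition holds, and let $k$ be Euclidean. We show that every $G$-torsor over $k(i)$ is trivial.

Unipotent groups and split tori have trivial $H^1$, so it suffices to treat $G_{\rm ss}$. Its fundamental group is a $2$-group and $H^2(\Gamma_0,\mathbb F_2)=0$. Every torsor therefore lifts to the simply connected cover, whose factors we treat in turn.

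- Torsors under $\mathrm{SL}_n$ and $\mathrm{Sp}_{2n}$ are always trivial.
- Torsors under $\mathrm{Spin}_n$ are trivial, because all quadratic forms over $k(i)$ split and $H^1(k(i),\mu_2)=0$.
- Torsors under $G_2$ are trivial, because all octonion algebras over $k(i)$ split.

The orbits of $G$ on $\mathrm{GL}_d$ are torsors. Lemmas D.2 and 3.3(1) give a closed-form canonicalization $c$, and $Q(P)=P\,c(P)^{-1}$ is a generalized QR decomposition.

Conversely, suppose that the condition fails, and let $\mathcal V$ be a representation with trivial generic stabilizer. By (R1), a dense invariant open subset $Y\subseteq\mathcal V$ is a torsor over its quotient. If $Y(\mathbb R)$ had a closed-form canonicalization, Lemma 3.3(2) would split the generic fibre by an extension of $2$-power degree. This remains true after adjoining $i$, and it contradicts (R5), since $G$ has an odd torsion prime. Taking $\mathcal V=\mathbb R^{d\times d}$ and $Y=\mathrm{GL}_d$ excludes a generalized QR decomposition. ∎
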